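# A threshold for optimality regions near the soft edge of Bernoulli last passage models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the optimality regions of the discrete Hammersley process with a gap penalty. The environment is i.i.d. Bernoulli($p$) and the rectangle has height $n$ and width $n/p-xn^a$, with $p,a\in(0,1)$ and $x>0$ fixed. With probability tending to one, there is a single region if $a<2/3$ and more than one if $a>2/3$. For $a>1/2$ the expected number of critical penalties is $O(\min\{n^{3a-2},n^{5a/3-1}\})$. For the alignment of two independent uniform words over a fixed alphabet of size $1/p$, it is $O(1+n^{(4a-2)/3})$. These bounds lower the exponents obtained by Georgiou and Ortmann.

## 1. Introduction

### 1.1. Directed growth models with a gap penalty

This article concerns lattice paths with steps $e_1$, $e_2$ and $e_1+e_2$ in an environment $\omega\in\{0,1\}^{\mathbb Z^2}$. A diagonal step onto $(i,j)$ is a *match* if $\omega_{i,j}=1$ and a *mismatch* otherwise. Horizontal and vertical steps are *gaps*. A path earns $1$ for each match, and pays $\alpha\ge0$ for each mismatch and $\beta\ge0$ for each gap. The last passage time is the largest score of a path from $(0,0)$ to $(m,n)$.

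We use two laws for $\omega$.

1. In the *independent model*, the $\omega_{i,j}$ are i.i.d. Bernoulli($p$). At zero penalty this is Seppäläinen's discrete Hammersley process [12].
2. In the *alignment model*, $\omega_{i,j}=\mathbf 1\{\eta^{\rm x}_i=\eta^{\rm y}_j\}$. All letters of the words $\eta^{\rm x},\eta^{\rm y}$ are independent and uniform on a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. We then put $p=1/|\mathcal A|$.

### 1.2. Edge results

Write $q=1-p$. The shape function becomes flat at the line $m=n/p$, called the *soft edge*. We approach it through the widths
$$m_n=m_n(x)=\lfloor n/p-xn^a\rfloor,\qquad x>0,\quad 0<a<1.$$
Let $G_{m,n}$ be the last passage time of the independent model at zero penalty. Georgiou [5, Theorem 2.2] proved that, for $1/2<a<1$,
$$\frac{n-G_{m_n,n}}{n^{2a-1}}\longrightarrow\theta(x):=\frac{p^2x^2}{4q}\quad\text{in probability.}\tag{1.1}$$
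Fluctuations of $G$ were found by Priezzhev and Schütz [9] away from the edge, and by Georgiou and Ortmann [6] near it.

If vertical steps are forbidden, a shear turns the independent model into the Seppäläinen–Johansson model [13, 8]. For recent work on the edge of that model and its relation to the Brownian web, see [10, 11, 14]. For the alignment model, Bukh and Dong [1] showed that a longest common subsequence of long words of lengths $n$ and $(1-t)|\mathcal A|n$ omits a fraction of order $t^2$ of the shorter word, for small fixed $t$.

### 1.3. Optimality regions

The quadrant of penalties $(\alpha,\beta)$ splits into *optimality regions*, inside which the optimal paths do not change. They are cones, and they can be counted along the axis $\alpha=0$; see [7] and [6, Section 3]. We set $\alpha=0$ from now on.

The last passage time is a piecewise linear function of $\beta$. Its breakpoints in $(0,\infty)$ are the *critical penalties*. We denote their number by $R_{m,n}$, so that there are $R_{m,n}+1$ regions. This is the quantity estimated in [6, Section 3].

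For $m$ of order $n$, every environment has $R_{m,n}=O(n^{2/3})$, and this order is attained for squares [7, 4, 15]. Georgiou and Ortmann obtained smaller bounds for random environments near the soft edge [6, Corollary 2.2 and Theorems 2.3, 2.7, 2.8]. To our knowledge these have not been improved. The table compares them with the bounds on $\mathbb ER_{m_n,n}$ proved here.

| Model | Range | Bound in [6] | This article |
|---|---|---|---|
| independent | $a\le1/2$ | $O(1)$ | $O(n^{-1/2}\log^{3/2}n)$ |
| independent | $1/2<a\le3/4$ | $O(n^{2a-1})$ | $O(n^{3a-2})$ |
| independent | $3/4<a<1$ | $O(n^{2a/3})$ | $O(n^{5a/3-1})$ |
| alignment | $a\le1/2$ | $O((n\log n)^{1/3})$ | $O(1)$ |
| alignment | $1/2<a<1$ | $O(n^{2a/3})$ | $O(n^{(4a-2)/3})$ |

In particular, the independent model typically has no critical penalty when $a<2/3$. We also prove that it typically has at least one when $a>2/3$, so this exponent is sharp.

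The proofs for the independent model compare the extremes $\beta=0$ and $\beta=\infty$. It is known that each is described by particles making geometric jumps with blocking [12, 3, 5, 11]. The two particle systems agree in law after a shift, which gives the upper bounds. To produce a second region we need information on their joint law. We get it by allowing vertical steps in one thin strip at a time, and applying the shift conditionally on the environment outside the strip.

### 1.4. Outline

The theorems are stated in Section 2. Section 3 develops the tools common to both models. Section 4 treats the independent model and Section 5 the alignment model.

### 1.5. Notation

The superscripts $(\mathrm{ind})$ and $(\mathrm{al})$ indicate the model, and are dropped when it is clear. The distance to the soft edge is
$$u=n/p-m.$$
For $m\ge n$, let $Z_{m,n}$ be the number of matches of an optimal path at $\beta=0$, minus the number of matches of a path optimal for all large $\beta$.

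Geometric random variables take values in $\{1,2,\dots\}$. We write $\ell=\log n$. Positive constants $c,C$ may change from line to line, and depend only on the parameters fixed in the statement at hand.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the remaining parameters. This property survives polynomially many intersections.

## 2. Results

### 2.1. Independent model

Fix $p\in(0,1)$ and $\gamma\in(0,1/4)$. The results of this subsection are proved in Section 4. We start with the upper bounds.

**Theorem 2.1.** *There is $C=C(p,\gamma)$ such that, for all large $n$ and all $m$ with $\bar u:=\max\{u,\sqrt{n\log n}\}\le n^{1-\gamma}$,*
$$\mathbb EZ^{(\rm ind)}_{m,n}\le C\,\frac{\bar u^3}{n^2},\qquad \mathbb ER^{(\rm ind)}_{m,n}\le C\min\Big\{\frac{\bar u^3}{n^2},\frac{\bar u^{5/3}}{n}\Big\}.$$
*In particular, for fixed $x>0$ and $a\in(0,1)$,*
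$$\mathbb ER^{(\rm ind)}_{m_n,n}=\begin{cases}O(n^{-1/2}\log^{3/2}n),&a\le1/2,\\ O(n^{3a-2}),&1/2<a\le3/4,\\ O(n^{5a/3-1}),&3/4<a<1.\end{cases}$$

The next theorem shows that $Z_{m,n}$ is unlikely to be much smaller than $u^3/n^2$. The power of the logarithm is not optimised.

**Theorem 2.2.** *There is $C=C(p,\gamma)$ such that, for all large $n$, all $m$ with $n^{1/2+\gamma}\le u\le n^{1-\gamma}$, and all $K\ge0$,*
$$\mathbb P\{Z^{(\rm ind)}_{m,n}\le K\}\le C(K+1)\,\frac{n^2\log^{46}n}{u^3}.$$

By Lemma 3.1 below, $R_{m,n}=0$ exactly when $Z_{m,n}=0$. The two theorems therefore locate the appearance of a second region.

**Corollary 2.3.** *The probability that the independent model has a single optimality region tends to $1$ if $u_+=o(n^{2/3})$. It tends to $0$ if $n^{2/3}\log^{16}n\le u\le n^{1-\gamma}$. In particular, for fixed $x>0$,*
$$\lim_{n\to\infty}\mathbb P\{R^{(\rm ind)}_{m_n,n}=0\}=\begin{cases}1,&0<a<2/3,\\0,&2/3<a<1.\end{cases}$$

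We can also identify the leading term of $\mathbb EZ$.

**Theorem 2.4.** *For fixed $x>0$ and $a\in(1/2,1)$,*
$$\lim_{n\to\infty}n^{2-3a}\,\mathbb EZ^{(\rm ind)}_{m_n,n}=\frac{p^4x^3}{8q^2}.$$

Since $R\le Z$, at the critical exponent $a=2/3$ this gives $\limsup\mathbb ER^{(\rm ind)}_{m_n,n}\le p^4x^3/(8q^2)$.

### 2.2. Alignment model

Fix the alphabet $\mathcal A$, so that $u=|\mathcal A|n-m$. The following theorem is proved in Section 5.

**Theorem 2.5.** *There is $C=C(|\mathcal A|)$ such that, for all $m\ge n\ge1$,*
$$\mathbb ER^{(\rm al)}_{m,n}\le C\big(1+u_+^2/n\big)^{2/3}.$$
*For fixed $x>0$ and $a\in(0,1)$ we also have, almost surely,*
$$R^{(\rm al)}_{m_n,n}=O\big(n^{(4a-2)/3}+\log^{2/3}n\big).$$

Thus the expected number of regions is bounded for $a\le1/2$, as the simulations in [6, Remark 2.9] suggested.

**Remark 2.6.** The threshold is proved only for the independent model. For $a>2/3$ our results determine $Z^{(\rm ind)}_{m_n,n}$ up to logarithmic factors. They do not determine the growth exponent of $R^{(\rm ind)}_{m_n,n}$, and we do not claim that the upper bounds on it are sharp in that range.

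## 3. Model independent results for optimality regions and defects

Call a step a *defect* if it is vertical or a mismatch. Let $D^0(P,Q)$ be the least number of defects of a path from $P$ to $Q$. Let $D^1(P,Q)$ be the same minimum over paths without vertical steps. An empty minimum is $+\infty$. The superscript $\varepsilon\in\{0,1\}$ is thus the least number of columns that a defect must use.

Put $D^\varepsilon_{m,n}=D^\varepsilon((0,0),(m,n))$. For $m\ge n$ we have $D^0_{m,n}\le D^1_{m,n}\le n$.

The first lemma is a version of the slope count of [7, 4], in which numerators and denominators are bounded separately.

**Lemma 3.1.** *Let $m\ge n$. In every environment, $Z_{m,n}=D^1_{m,n}-D^0_{m,n}$ and*
$$\mathbf 1\{Z_{m,n}\ge1\}\le R_{m,n}\le\min\big\{Z_{m,n},\ 3(Z_{m,n}D^0_{m,n})^{1/3}\big\}.$$

*Proof.* We omit the subscripts. A path with $d$ defects, $v$ of them vertical, has $n-d$ matches and $m-n+2v$ gaps. Optimal paths therefore minimise $d+2\beta v$.

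Let $(d_0,v_0),\dots,(d_R,v_R)$ be the minimising pairs on the successive open intervals of linearity. Then
$$d_0=D^0,\qquad d_R=D^1,\qquad D^0\ge v_0>\dots>v_R=0,$$
and so $Z=D^1-D^0$. The $r$-th critical penalty satisfies
$$2\beta_r=\frac{d_r-d_{r-1}}{v_{r-1}-v_r}.$$
Hence the $R$ vectors $(d_r-d_{r-1},v_{r-1}-v_r)$ are distinct, have positive integer coordinates, and sum to $(Z,v_0)$. This gives $\mathbf 1\{Z\ge1\}\le R\le Z$.

If $R\ge1$, at least $R/3$ of these vectors lie in $[1,3Z/R]\times[1,3D^0/R]$. Thus $R/3\le9ZD^0/R^2$. ∎

### 3.1. Construction of a path with few mismatches

Define
$$X^\varepsilon_d(j)=\min\{i:D^\varepsilon_{i,j}\le d\}.$$
Horizontal steps are not defects, so $D^\varepsilon_{i,j}\le d$ if and only if $X^\varepsilon_d(j)\le i$. In both models, $X_0(j):=X^0_0(j)=X^1_0(j)$ is a sum of $j$ independent geometric variables of mean $1/p$.

We show that one mismatch saves order $\sqrt s$ columns in a block of $s$ rows, and then concatenate blocks. This square-root gain is also the mechanism behind the lower bound of [1]. We need a version for finite $n$ that uses no vertical steps.

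**Lemma 3.2.** *In both models there is $c_1=c_1(p)>0$ such that, for all integers $1\le d\le T$,*
$$\mathbb P\{X^1_d(T)>T/p-c_1\sqrt{Td}\}\le e^{-c_1d}.$$

*Proof.* **Step 1: one mismatch.** We claim that for some $c_0>0$ and all $s\ge1$,
$$\mathbb P\{X_0(s)-X^1_1(s)\ge c_0\sqrt s\}\ge c_0.\tag{3.1}$$
With probability $q$ we have $X^1_1(s)\le X_0(s-1)+1<X_0(s)$. So we may assume $s\ge3$.

Set $J_0(0)=J_1(0)=0$ and
$$\begin{aligned}J_0(i)&=J_0(i-1)+\omega_{i,J_0(i-1)+1},\\ J_1(i)&=\max\{J_1(i-1)+\omega_{i,J_1(i-1)+1},\ J_0(i-1)+1\}.\end{aligned}$$
Both processes have increments in $\{0,1\}$, and $J_1\ge J_0$. The process $J_0$ first hits $s$ at time $X_0(s)$. The point $(i,J_1(i))$ can be reached with at most one mismatch and no vertical step.

Let
$$\zeta_i=\omega_{i,J_1(i-1)+1}-\omega_{i,J_0(i-1)+1},\qquad M(i)=\zeta_1+\dots+\zeta_i.$$
As the columns are revealed, $M$ is a martingale (in the alignment model, condition on $\eta^{\rm y}$). Also $J_1-J_0\ge M$. If $\tau$ is the time at which $J_1$ first hits $s$, then $s\le\tau\le X_0(s)$ and
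$$X_0(s)-X^1_1(s)\ge X_0(s)-\tau\ge J_1(\tau)-J_0(\tau)\ge M(\tau).$$

We next check that, with probability at least $c$, one of any three consecutive $\zeta_i$ is nonzero. If $J_1=J_0$, the next column separates the two processes with probability $q$. Suppose then that $J_1>J_0$.

- In the independent model, the next increment of $M$ is nonzero with probability $2pq$.
- In the alignment model, reveal $\eta^{\rm y}$ only up to index $J_1+1$. If the awaited letters $\eta^{\rm y}_{J_0+1}$ and $\eta^{\rm y}_{J_1+1}$ differ, the next increment is nonzero with probability $2p$. If they agree, both processes advance with probability $p$. The new letter awaited by $J_1$ is then fresh, and differs from the one awaited by $J_0$ with probability $q$.

It follows that $\mathbb EM(\tau)^2\ge\mathbb EM(s)^2\ge cs$. Optional stopping gives $\mathbb EM(\tau)=0$, and Burkholder's inequality gives $\mathbb EM(\tau)^4\le C\,\mathbb E\tau^2\le Cs^2$. By Hölder's inequality,
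$$\mathbb EM(\tau)_+=\tfrac12\mathbb E|M(\tau)|\ge c\sqrt s.$$
The Paley–Zygmund inequality for $M(\tau)_+$ proves (3.1).

**Step 2: concatenation.** Split the $T$ rows into $d$ blocks of heights $s_1,\dots,s_d\ge T/(2d)$. Cross the blocks in turn, each with at most one mismatch, no vertical step, and as few columns as possible. Let $V_r$ be the number of columns used in block $r$. Then $X^1_d(T)\le\sum_rV_r$.

The $V_r$ are independent, and $V_r$ has the law of $X^1_1(s_r)$. In the alignment model this holds because each block ends at a stopping time for $\eta^{\rm x}$ and uses its own letters of $\eta^{\rm y}$.

By (3.1), $V_r$ is stochastically dominated by a variable $V_r'=X_0(s_r)-c_0\sqrt{s_r}\,\mathbf 1_{B_r}$, where $\mathbb P(B_r)\ge c_0$. Take these variables independent. Then
$$\sum_r\mathbb EV'_r\le T/p-c_0^2\sqrt{Td/2}.$$
The Cauchy–Schwarz inequality gives $\mathbb Ee^{\lambda(V'_r-\mathbb EV'_r)}\le e^{C\lambda^2s_r}$ for $0\le\lambda\le c$. Chernoff's bound, with $\lambda$ a small multiple of $\sqrt{d/T}$, completes the proof. ∎

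For $m\ge n$, the lemma and the bound $D^1_{m,n}\le n$ give
$$\mathbb P\{D^1_{m,n}>d\}\le e^{-c_1d}\quad\text{for all integers }d\ge\max\{1,\ u_+^2/(c_1^2n)\}.\tag{3.2}$$
Consequently
$$\mathbb ED^0_{m,n}\le\mathbb ED^1_{m,n}\le C(1+u_+^2/n).\tag{3.3}$$

## 4. The independent model

We begin with the particle description, for arbitrary initial data. Let $b_0\ge b_1\ge\cdots$ be integers. Allow a path to start at $(b_e,j)$, for any $e\ge0$, with $e$ defects already charged. Let $Y^\varepsilon_d$ be the leftmost column of row $j+T$ that can be reached with at most $d$ defects in total. Vertical steps are forbidden when $\varepsilon=1$.

Let $\xi_{d,t}$, for $d\in\mathbb Z$ and $t\ge1$, be i.i.d. geometric variables of mean $1/p$, independent of $\omega$. Define
$$H_T(e,d)=\min\sum_{1\le t\le T:\ d_t=d_{t-1}}\xi_{d_t,t},$$
where the minimum is over sequences $e=d_0,d_1,\dots,d_T=d$ with increments in $\{0,1\}$.

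**Lemma 4.1.** *For each $\varepsilon\in\{0,1\}$ separately, $(Y^\varepsilon_d)_{d\ge0}$ has the same law as the sequence*
$$\widehat Y^\varepsilon_d=\min_{0\le e\le d}\{b_e+H_T(e,d)+\varepsilon(d-e)\},\qquad d\ge0.\tag{4.1}$$
*Moreover, $(X^\varepsilon_d(T))_{0\le d\le T}$ has the law of $(H_T(0,d)+\varepsilon d)_{0\le d\le T}$.*

*Proof.* From one row to the next, the positions are updated by
$$Y_d\mapsto\min\{\operatorname{next}(Y_d),\ Y_{d-1}+\varepsilon\},\qquad Y_{-1}=+\infty,$$
where $\operatorname{next}(i)$ is the first column to the right of $i$ carrying a $1$ in the new row. The new position of particle $d$ depends only on the sites of that row in $(Y_d,Y_{d-1}]$. These intervals are disjoint. So the law is unchanged if, at step $t$, we replace $\operatorname{next}(Y_d)$ by $Y_d+\xi_{d,t}$. Iterating gives (4.1).

For the second assertion take $b\equiv0$ and $d\le T$. A sequence from $e>0$ to $d$ meets the sequence $d_t=t$ at some time. Replace its initial segment by that of $d_t=t$. Each step of the new segment costs $\varepsilon$, which is the least possible cost of a step. So the minimum in (4.1) is attained at $e=0$. ∎

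In particular,
$$\mathbb P\{D^1_{m,n}\le d\}=\mathbb P\{D^0_{m-d,n}\le d\},\qquad0\le d\le n\le m.\tag{4.2}$$
Lemma 4.1 says nothing about the joint law of $Y^0$ and $Y^1$. We always apply it to one value of $\varepsilon$ at a time.

For $d\in\mathbb Z$, $1\le T\le n$ and $0\le k\le T$, the following hold w.o.p.:
$$H_T(d-k,d)\ge T/p-2\ell\sqrt{T(k+1)},\tag{4.3}$$
$$H_T(d-k,d)+k\le T/p-c_1\sqrt{Tk}\qquad\text{if }k\ge\ell^2.\tag{4.4}$$
The second bound follows from Lemmas 3.2 and 4.1. For the first, $H_T(d-k,d)$ is a minimum of at most $T^k$ sums, each of $T-k$ independent nonnegative variables with mean $1/p$ and second moment at most $2/p^2$. Such a sum falls $\ell\sqrt{T(k+1)}$ below its mean with probability at most $e^{-p^2\ell^2(k+1)/4}$. Since $k/p\le\ell\sqrt{T(k+1)}$ for large $n$, a union bound gives (4.3).

By (4.3) and Lemma 4.1, the following also holds w.o.p. Every path that starts in $[-n^2,n^2]\times[0,n]$ and crosses $T\le n$ rows with at most $k$ defects has
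$$\text{horizontal displacement}\ \ge\ T/p-2\ell\sqrt{T(k+1)}.\tag{4.5}$$
For $k>T$ this is trivial when $n$ is large.

### 4.1. Proof of Theorem 2.1

Fix $n$ and put $h(m)=\mathbb ED^0_{m,n}$. This function is nonincreasing. It is also convex. Indeed, a path from $(0,0)$ to $(m+1,n)$ shares a vertex with every path from $(1,0)$ to $(m,n)$. Exchanging the tails of two optimal paths there gives
$$D^0_{m,n}+D^0((1,0),(m+1,n))\le D^0_{m+1,n}+D^0((1,0),(m,n)).$$
Taking expectations, $2h(m)\le h(m+1)+h(m-1)$.

Let $K=\lceil C_0\bar u^2/n\rceil$, with $C_0$ so large that (3.2) gives $\mathbb P\{D^1_{m,n}>K\}\le n^{-3}$. Since $Z_{m,n}\le n$, identity (4.2) yields
$$\begin{aligned}\mathbb EZ_{m,n}&\le\sum_{0\le d<K}\Big(\mathbb P\{D^0_{m,n}\le d\}-\mathbb P\{D^0_{m-d,n}\le d\}\Big)+n^{-2}\\&\le h(m-K)-h(m)+n^{-2}.\end{aligned}$$

Put $w=\lceil\bar u\rceil$. For large $n$ we have $K\le w$ and $m-w\ge n$. Convexity and (3.3) give
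$$h(m-K)-h(m)\le\frac Kw\,h(m-w)\le C\,\frac{\bar u^3}{n^2}.$$
This proves the bound on $\mathbb EZ_{m,n}$. Lemma 3.1 gives the same bound for $\mathbb ER_{m,n}$. Together with Hölder's inequality and (3.3), it also gives
$$\mathbb ER_{m,n}\le3\,(\mathbb EZ_{m,n})^{1/3}(\mathbb ED^0_{m,n})^{1/3}\le C\,\bar u^{5/3}/n.\qquad∎$$

### 4.2. Proof of Theorem 2.2

Throughout this subsection $n$ is large, and
$$\delta=u/n\le n^{-\gamma},\qquad\Delta=u^2/n\ge n^{2\gamma}.$$
The relevant particles have labels of order $\Delta$. We first show that their spacing is $1/\delta$, up to logarithms. The proof compares increments with those of a stationary system, in the manner of Cator and Pimentel [2].

**Lemma 4.2.** *Let $n/2\le j\le n$ and $b_d=X^0_d(j)$. W.o.p., for all integers $d,d'\in[\Delta\ell^{-3},\Delta\ell]$ with $d'-d\ge\ell^2$,*
$$\frac{d'-d}{2\ell^2\delta}\le b_d-b_{d'}\le\frac{2\ell^3(d'-d)}{\delta}.$$

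*Proof.* Write $H=H_j$. By Lemma 4.1 we may take $b_d=H(0,d)$.

Let $\mu$ be either $\ell^3/\delta$ or $1/(\ell^2\delta)$. Independently of $\xi$, take $(\sigma_e)_{e\in\mathbb Z}$ with $\sigma_0=0$ and with i.i.d. geometric spacings $\sigma_{e-1}-\sigma_e$ of mean $\mu$. Put
$$S_d=\min_{e\le d}\{\sigma_e+H(e,d)\}.\tag{4.6}$$
This sequence arises from $\sigma$ by $j$ updates of the form $S_d\mapsto\min\{S_d+\xi_{d,t},S_{d-1}\}$.

Each update preserves the joint law of the spacings. This is the Burke property, and we recall its proof. The spacing $\Gamma_d=S_{d-1}-S_d$ splits into the jump $f_d=\min\{\xi_{d,t},\Gamma_d\}$ and the remainder $r_d=(\Gamma_d-\xi_{d,t})_+$. With $\rho=1/\mu$,
$$\mathbb P\{f_d=k,\ \Gamma_d-\xi_{d,t}=s\}=p\rho\,(q(1-\rho))^{k-1}\,(1-\rho)^{s_+}q^{s_-}.$$
So $f_d$ and $r_d$ are independent. The new spacings $r_d+f_{d-1}$ are therefore i.i.d. with the original law.

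It follows that w.o.p. every sum of $k\ge\ell^2$ consecutive spacings of $\sigma$ or of $S$, with indices in $[-n,n]$, lies in $[k\mu/2,2k\mu]$.

We now locate the minimisers in (4.6) for $d\in[\Delta\ell^{-3},\Delta\ell]$. If $e$ is a minimiser, then $k=d-e$ minimises
$$\phi(k)=\sigma_{d-k}-\sigma_d+H(d-k,d)-j/p,\qquad0\le k\le j.$$
At $k_0=\lfloor c_1^2j/(16\mu^2)\rfloor\in[\ell^2,j]$, bound (4.4) gives
$$\phi(k_0)\le2\mu k_0-c_1\sqrt{jk_0}\le-cn/\mu.$$
By (4.3), every minimiser satisfies
$$0\le\sigma_{d-k}-\sigma_d\le2\ell\sqrt{j(k+1)}-cn/\mu.$$
Hence
$$k+1\ge\frac{cn}{\mu^2\ell^2},\qquad k\le\max\Big\{\ell^2,\frac{32n\ell^2}{\mu^2}\Big\}.$$
For $\mu=\ell^3/\delta$ we get $k\le32\Delta\ell^{-4}$, so $e\ge0$. For $\mu=1/(\ell^2\delta)$ we get $k+1\ge c\Delta\ell^2$, so $e\le0$.

Two sequences with increments in $\{0,1\}$ that exchange order must meet. Exchanging their tails gives
$$H(e,d)+H(e',d')\le H(e,d')+H(e',d)\qquad(e\le e',\ d\le d').$$
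For $\mu=\ell^3/\delta$, let $e\ge0$ be a minimiser for $S_d$. Then
$$b_d-b_{d'}\le H(e,d)-H(e,d')\le S_d-S_{d'}\le2\mu(d'-d).$$
For $\mu=1/(\ell^2\delta)$, let $e\le0$ be a minimiser for $S_{d'}$. Then
$$b_d-b_{d'}\ge H(e,d)-H(e,d')\ge S_d-S_{d'}\ge\mu(d'-d)/2.\qquad∎$$

We now interpolate between $D^0$ and $D^1$. Let $D^{[j]}_m$ be the least number of defects of a path from $(0,0)$ to $(m,n)$ whose vertical steps all end in rows $\le j$. It is nonincreasing in $j$, with $D^{[0]}_m=D^1_{m,n}$ and $D^{[n]}_m=D^0_{m,n}$. Set
$$T=\lceil\ell^{10}/\delta^2\rceil,\qquad W=\lceil2\ell^{15}/\delta\rceil,\qquad\Lambda=\lceil\ell^{18}\rceil,\qquad I=[2\Delta\ell^{-3},\Delta\ell/2]\cap\mathbb Z.$$
Note that $W=o(u)$ and $T=o(n\ell^{-3})$.

The next lemma says that one strip of height $T$ gains at least one match in the mean, when summed over $W$ widths. The indicator keeps track of the event that the total gain is small.

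**Lemma 4.3.** *For $n-n\ell^{-3}\le j\le n-T$ and $K\ge0$,*
$$\sum_{s=0}^{W-1}\mathbb E\Big[\big(D^{[j]}_{m+s}-D^{[j+T]}_{m+s}\big)\,\mathbf 1\big\{D^{[j]}_{m+s}-D^{[n]}_{m+s}\le K+2\Lambda\big\}\Big]\ge\mathbb P\{Z_{m,n}\le K\}-n^{-2}.$$

*Proof.* Let $b_d=X^0_d(j)$. Define $Y^\varepsilon$ from $b$ using the rows $j+1,\dots,j+T$, which we call the strip. Define $\widehat Y^\varepsilon$ by (4.1).

For $\kappa\in\{0,1\}$ let $g^\kappa(i)=D^\kappa((i,j+T),(m,n))$, a nondecreasing function of $i$. The data $b,g^0,g^1$ are measurable for the $\sigma$-field $\mathcal F$ generated by the rows outside the strip. Put
$$\Phi^{\varepsilon\kappa}(s)=\min_{d\ge0}\{d+g^\kappa(Y^\varepsilon_d-s)\},\qquad0\le s\le W.$$
Translating the rows above the strip by $s$ columns preserves the law of $\omega$. Hence, for each $s$,
$$\big(\Phi^{11}(s),\Phi^{01}(s),\Phi^{00}(s)\big)\overset{(d)}=\big(D^{[j]}_{m+s},D^{[j+T]}_{m+s},D^{[n]}_{m+s}\big).\tag{4.7}$$
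For $s=0$ the two triples are equal. By monotonicity,
$$0\le\Phi^{\varepsilon\kappa}(s)\le\Phi^{11}(0)\le D^1_{m,n}\le n.\tag{4.8}$$

**Step 1: motion across the strip.** We claim that w.o.p., for all $d\in I$ and both $\varepsilon$,
$$-\ell^{15}/\delta\le\widehat Y^\varepsilon_d-b_d-T/p\le-3\ell\sqrt T.\tag{4.9}$$
By Lemma 4.1, the same then holds for $Y^\varepsilon$.

For the upper bound take $e=d-k$ with $k=\lceil\ell^3\rceil$ in (4.1). By Lemma 4.2 and (4.4), the middle expression in (4.9) is at most
$$2k\ell^3/\delta-c_1\sqrt{Tk}\le(3\ell-c_1\ell^{3/2})\sqrt T\le-3\ell\sqrt T.$$

For the lower bound let $0\le k\le d$. Since $d-\lfloor k/2\rfloor\ge\Delta\ell^{-3}$, Lemma 4.2 and the monotonicity of $b$ give
$$b_{d-k}-b_d\ge b_{d-\lfloor k/2\rfloor}-b_d\ge\frac{\lfloor k/2\rfloor-\ell^2}{2\ell^2\delta}\ge\frac{k+1}{4\ell^2\delta}-\frac1\delta.$$
By (4.3), the middle expression in (4.9) is at least
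$$\min_{y\ge0}\Big\{\frac{y}{4\ell^2\delta}-2\ell\sqrt{Ty}\Big\}-\frac1\delta=-4\ell^4T\delta-\frac1\delta\ge-\frac{\ell^{15}}\delta.$$

**Step 2: location of the minimisers.** We claim that w.o.p., for all $\varepsilon,\kappa,s$, every minimiser $d$ for $\Phi^{\varepsilon\kappa}(s)$ satisfies
$$d-1,\ d,\ d+\Lambda\in I.\tag{4.10}$$
By (4.8) and (3.2), both $d$ and $g^\kappa(Y^\varepsilon_d-s)$ are at most $C\Delta$. Apply (4.5) below and above row $j+T$ to get
$$Y^\varepsilon_d\ge\frac{j+T}p-2\ell\sqrt{n(d+1)},\qquad m-Y^\varepsilon_d+s\ge\frac{n-j-T}p-2\ell\sqrt{n\ell^{-3}(C\Delta+1)}.$$
Adding these inequalities gives
$$2\ell\sqrt{n(d+1)}\ge u-W-Cu\ell^{-1/2}\ge u/2.$$
Thus $\Delta/(16\ell^2)-1\le d\le C\Delta$, which implies (4.10).

**Step 3: an approximation that ignores the strip.** Define the $\mathcal F$-measurable variables
$$A^\kappa=\min_{d\in I}\{d+g^\kappa(b_d+\lfloor T/p\rfloor)\}.$$
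For $d\in I$, Lemma 4.2 gives $b_d-b_{d+\Lambda}\ge\ell^{16}/(2\delta)\ge W+\ell^{15}/\delta$. So Step 1 implies, w.o.p.,
$$b_{d+\Lambda}+\lfloor T/p\rfloor\le Y^\varepsilon_d-s\le b_d+\lfloor T/p\rfloor\qquad(d\in I,\ 0\le s\le W).$$
Use the right inequality at a minimiser for $A^\kappa$. Use the left inequality, together with (4.10), at a minimiser for $\Phi^{\varepsilon\kappa}(s)$. We obtain, w.o.p. and for all $\varepsilon,\kappa,s$,
$$A^\kappa-\Lambda\le\Phi^{\varepsilon\kappa}(s)\le A^\kappa.$$

Let $E=\{A^1\le A^0+K+\Lambda\}\in\mathcal F$. Since $\Phi^{11}(0)-\Phi^{00}(0)\le Z_{m,n}$, the following implications hold w.o.p.:
$$Z_{m,n}\le K\ \Longrightarrow\ E\ \Longrightarrow\ \Phi^{11}(s)-\Phi^{00}(s)\le K+2\Lambda\ \text{ for all }0\le s\le W.\tag{4.11}$$

**Step 4: the mean gain in the strip.** Put
$$\widehat\Phi^\varepsilon(s)=\min_{d\ge0}\{d+g^1(\widehat Y^\varepsilon_d-s)\}.$$
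We always have $\widehat\Phi^0\le\widehat\Phi^1$. Conditionally on $\mathcal F$, the sequences $Y^\varepsilon$ and $\widehat Y^\varepsilon$ have the same law for each $\varepsilon$. Hence (4.10) holds w.o.p. for the minimisers of $\widehat\Phi^1(s)$ as well. By linearity of expectation,
$$\mathbb E\Big[\mathbf 1_E\sum_{s=0}^{W-1}\big(\Phi^{11}(s)-\Phi^{01}(s)\big)\Big]=\mathbb E\Big[\mathbf 1_E\sum_{s=0}^{W-1}\big(\widehat\Phi^1(s)-\widehat\Phi^0(s)\big)\Big].\tag{4.12}$$
We show that the sum on the right is at least $1$ w.o.p.

For $d\in I$, bounds (4.3) and (4.9) give
$$b_d+H_T(d,d)\ge b_d+T/p-2\ell\sqrt T>\widehat Y^1_d.$$
So the minimum defining $\widehat Y^1_d$ is attained at some $e<d$, and therefore $\widehat Y^0_d\le\widehat Y^1_d-1$. Applying this to a minimiser for $\widehat\Phi^1(s+1)$ gives $\widehat\Phi^0(s)\le\widehat\Phi^1(s+1)$. By telescoping,
$$\sum_{s=0}^{W-1}\big(\widehat\Phi^1(s)-\widehat\Phi^0(s)\big)\ge\widehat\Phi^1(0)-\widehat\Phi^1(W).$$

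Let $d$ be a minimiser for $\widehat\Phi^1(0)$. By (4.9), (4.10) and Lemma 4.2,
$$\widehat Y^1_{d-1}-\widehat Y^1_d\le b_{d-1}-b_d+\frac{\ell^{15}}\delta\le\frac{2\ell^3\lceil\ell^2\rceil+\ell^{15}}\delta\le W.$$
Hence
$$\widehat\Phi^1(W)\le d-1+g^1(\widehat Y^1_{d-1}-W)\le d-1+g^1(\widehat Y^1_d)=\widehat\Phi^1(0)-1,$$
as required.

The left side of (4.12) is therefore at least $\mathbb P(E)-n^{-3}$. Its summands lie in $[0,n]$, so events of probability $O(n^{-A})$ with $A$ large contribute negligibly. The lemma now follows from (4.11) and (4.7). ∎

To finish the proof of the theorem, let
$$N=\lfloor n\ell^{-3}/T\rfloor\sim\Delta\ell^{-13},$$
and apply Lemma 4.3 with $j=n-rT$ for $r=1,\dots,N$. For fixed $s$, the sequence $z_r=D^{[n-rT]}_{m+s}-D^{[n]}_{m+s}$ is nondecreasing, starts at $z_0=0$, and is bounded by $Z_{m+s,n}$. Thus
$$\sum_{r=1}^N(z_r-z_{r-1})\,\mathbf 1\{z_r\le K+2\Lambda\}\le\min\{K+2\Lambda,\ Z_{m+s,n}\}.$$
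Summing Lemma 4.3 over $r$ gives
$$N\big(\mathbb P\{Z_{m,n}\le K\}-n^{-2}\big)\le\sum_{s=0}^{W-1}\mathbb E\min\{K+2\Lambda,\ Z_{m+s,n}\}\le W(K+2\Lambda).\tag{4.13}$$
Finally,
$$\frac WN\le\frac{C\ell^{28}}{\delta\Delta}=\frac{C\ell^{28}n^2}{u^3},\qquad K+2\Lambda\le C(K+1)\ell^{18}.$$
This proves Theorem 2.2. ∎

**Remark 4.4.** Suppose that $u\ge n^{1/2+\gamma}$ and $u=o(n^{2/3})$. Then $\mathbb P\{Z_{m,n}=0\}\to1$, and (4.13) with $K=0$ gives
$$\frac1W\sum_{s=0}^{W-1}\mathbb P\{R^{(\rm ind)}_{m+s,n}\ge1\}\ge\frac{c\,u^3}{n^2\log^{46}n}.$$
So for $1/2<a<2/3$, the exponent $3a-2$ in Theorem 2.1 is attained on average over $W=o(n^a)$ consecutive widths.

### 4.3. Proof of Theorem 2.4

We have $D^0_{m,n}=n-G_{m,n}$. By (1.1) and the uniform integrability supplied by (3.2),
$$n^{1-2a}h(m_n(y))\to\theta(y)\qquad\text{for every }y>0.$$
Write $m=m_n(x)$. Since $h$ is convex, its increments near $m$ are squeezed between its difference quotients at scale $n^a$ on either side. Therefore, for any positive integers $k=o(n^a)$,
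$$h(m-k)-h(m)\sim k\,\theta'(x)\,n^{a-1}.\tag{4.14}$$

We also need concentration. Let $d\le n$. W.o.p., truncating every $\xi_{e,t}$ at $\ell^2$ leaves $H_n(0,d)$ unchanged. After truncation, changing one of the $n$ independent vectors $(\xi_{e,t})_e$ changes $H_n(0,d)$ by at most $\ell^2$. By the Azuma–Hoeffding inequality and Lemma 4.1, $X^0_d(n)$ is w.o.p. within $\sqrt n\,\ell^3=o(n^a)$ of a deterministic number.

Fix $0<x_-<x<x_+$ and put $d_\pm=\lfloor\theta(x_\pm)n^{2a-1}\rfloor=o(n^a)$. By (1.1), with probability tending to one,
$$X^0_{d_+}(n)\le m_n\big(\tfrac{x+x_+}2\big),\qquad X^0_{d_-}(n)>m_n\big(\tfrac{x+x_-}2\big).$$
Concentration then shows that w.o.p. $X^0_{d_+}(n)\le m-d_+$ and $X^0_{d_-}(n)>m$. Equivalently,
$$d_-<D^0_{m,n}\le D^0_{m-d_+,n}\le d_+.$$
By (4.2), also $D^1_{m,n}\le d_+$ w.o.p.

Now compare the exact expressions
$$\begin{aligned}\mathbb EZ_{m,n}&=\sum_{d=0}^n\Big(\mathbb P\{D^0_{m,n}\le d\}-\mathbb P\{D^0_{m-d,n}\le d\}\Big),\\ h(m-d_\pm)-h(m)&=\sum_{d=0}^n\Big(\mathbb P\{D^0_{m,n}\le d\}-\mathbb P\{D^0_{m-d_\pm,n}\le d\}\Big).\end{aligned}$$
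In each sum the terms with $d\notin(d_-,d_+)$ contribute $o(n^{-1})$. Comparing the remaining terms one by one gives
$$h(m-d_-)-h(m)-o(n^{-1})\le\mathbb EZ_{m,n}\le h(m-d_+)-h(m)+o(n^{-1}).$$
By (4.14), every limit point of $n^{2-3a}\mathbb EZ_{m,n}$ lies between $\theta(x_-)\theta'(x)$ and $\theta(x_+)\theta'(x)$. Let $x_\pm\to x$, and note that $\theta(x)\theta'(x)=p^4x^3/(8q^2)$. ∎

## 5. Optimality regions in the alignment model

Lemma 4.1 uses the independence of the environment, so here we rely on Section 3 alone.

### 5.1. Proof of Theorem 2.5

Both $Z_{m,n}$ and $D^0_{m,n}$ are at most $D^1_{m,n}$. Lemma 3.1 therefore gives
$$R^{(\rm al)}_{m,n}\le3\,(D^1_{m,n})^{2/3}.\tag{5.1}$$
The bound on the expectation follows from Jensen's inequality and (3.3).

For the almost sure bound, take $d_n=\lceil C(n^{2a-1}+\log n)\rceil$ with $C$ large. By (3.2),
$$\mathbb P\{D^1_{m_n,n}>d_n\}\le n^{-2}$$
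for all large $n$. The Borel–Cantelli lemma and (5.1) complete the proof. ∎
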